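# The Critical Radius of Muon with Cautious Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Cautious weight decay (CWD) shrinks a weight only when its sign agrees with the optimizer's update. It is meant to lift the constraint imposed by ordinary decay, which for Muon is $\lambda\|X\|_{\rm op}\le 1$. We show that in the worst case it makes the region of guaranteed convergence smaller.

We study Muon with exact gradients and exact orthogonalization on smooth losses. Its *critical radius* is the threshold on $\lambda\|X_t\|_{\rm op}$ below which a bound on the iterates guarantees stationarity. This radius is $1$ under ordinary decay. Under CWD we prove that it is $(2+o(1))/\sqrt d$, where $d$ is the smaller matrix dimension. The matching example is a strongly convex loss minimized at the origin. It traps Muon with CWD from an open set of initializations, for every momentum coefficient and all sufficiently small learning rates.

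We also give an $8\times8$ least-squares problem with two measurements on which CWD drives the loss to infinity, for small non-summable learning rates and almost every initialization in an open set. Computing the mask from the momentum restores the guarantee at every radius.

## 1 Introduction

> **Algorithm 1: Muon with masked weight decay**
>
> **given** $X_1\in\mathbb R^{m\times n}$, $M_0=0$, $\beta\in[0,1)$, $\lambda>0$, learning rates $\eta_t>0$
>
> $M_t=\beta M_{t-1}+\nabla f(X_t),\qquad O_t=\operatorname{msign}(M_t)$
>
> $X_{t+1}=X_t-\eta_t\,(O_t+\lambda\,S_t\odot X_t)$
>
> CWD uses the entrywise mask $S_t=\mathbb I(O_t\odot X_t\ge0)$.

**Decoupled weight decay** [1] changes the problem that an optimizer solves. Combined with Muon [2], it confines the weights to a spectral ball of radius $1/\lambda$ [3].

**Cautious weight decay**, introduced by Chen et al. [4], is designed to remove this bias for any base optimizer. They give Lyapunov functions for several continuous-time methods and list Muon among the methods covered. They also prove a discrete-time stationarity bound for Adam under an arbitrary bound on the iterates. CWD improves their Muon experiments, and it has since been used with orthogonalized updates in other pre-training work [5].

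We ask how much of this theory can hold for Muon. Throughout, $d=\min(m,n)$, and gradients and matrix signs are exact unless stated otherwise. Our contributions are the following.

- We prove a stationarity bound for Muon with CWD on smooth losses when $\sup_t\lambda\|X_t\|_{\rm op}<2/(\sqrt d+1)$ (Theorem 1). If the mask is computed from $M_t$, any finite bound on the iterates suffices.

- We show that this radius is asymptotically optimal, including the constant $2$ (Theorem 2). For $d\ge65$, we construct a smooth, strongly convex loss minimized at the origin. For small learning rates and an open set of initializations, the iterates stay forever at $\lambda\|X_t\|_{\rm op}=(2+o(1))/\sqrt d$. On the same loss, Muon with ordinary decay or no decay converges under every vanishing, non-summable schedule.

- We show that the loss can diverge (Theorem 3). On an explicit $8\times 8$ least-squares problem, it grows at least quadratically in $\sum_t\eta_t$. This holds for $\lambda\eta_t\le(1-\beta)/22$ and almost every initialization in an open set.

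## 2 Background and Motivation

### 2.1 The critical radius

We compare decay rules through the following quantity. Notation is collected in Appendix A.

**Definition 1.** Fix $m$, $n$ and a rule for the mask $S_t$. A number $\rho\ge0$ is *safe* if, for every smooth $f$ that is bounded below and all $\beta$ and $\lambda$, every run of Algorithm 1 with
$$\eta_t\to0,\qquad \sum_t\eta_t=\infty,\qquad \sup_t\lambda\|X_t\|_{\rm op}\le\rho$$
satisfies $\liminf_t\|\nabla f(X_t)\|_F=0$. The *critical radius* is the supremum of the safe numbers.

Ordinary decay has critical radius at most $1$. Indeed, if $X_1=0$ and $\lambda\eta_t\le1$, the iterates never leave the ball of radius $1/\lambda$, so they miss the minimizer of any quadratic centered outside it [3, 6]. A rule that is unbiased whenever the iterates are bounded has infinite critical radius.

### 2.2 The sign assumption

Chen et al. treat Muon as an instance of Lion-$\mathcal K$ [7]. Their Lyapunov computation assumes that the update has the same entrywise signs as the momentum [4, Appendix D.3]. The matrix sign does not have this property:
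$$\operatorname{msign}\begin{pmatrix}1&2\\2&3\end{pmatrix}=\frac1{\sqrt5}\begin{pmatrix}-1&2\\2&1\end{pmatrix}.$$
Their differential equation takes its mask from the momentum [4, Table 1], while their Muon algorithm takes it from the orthogonalized update [4, Appendix B.4]. For Muon these are different masks.

This gap does not by itself imply failure. The decay term never opposes the update in any entry, so every fixed point is still stationary [4, Appendix C]. A counterexample must therefore keep the algorithm moving forever.

## 3 Muon with Cautious Weight Decay

**Table 1.** Critical radii of Algorithm 1. The constant $\gamma$ is used in Theorem 1, where $R$ bounds $\|X_t\|_{\rm op}$.

| Decay rule | Mask $S_t$ | $\gamma$ | Critical radius |
|---|---|---|---|
| Ordinary | all ones | $\lambda R$ | $1$ |
| CWD | $\mathbb I(O_t\odot X_t\ge0)$ | $\lambda R(\sqrt d+1)/2$ | $(2+o(1))/\sqrt d$ |
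| Momentum mask | $\mathbb I(M_t\odot X_t\ge0)$ | $0$ | $\infty$ |

### 3.1 Convergence inside a small ball

**Theorem 1.** *Let $f$ be $L$-smooth and bounded below by $f^\star$. Run Algorithm 1 with a mask from Table 1, and suppose that $\|X_t\|_{\rm op}\le R$ for $t\le T$. If the corresponding $\gamma$ is less than $1$, then*
$$(1-\gamma)\sum_{t=1}^T\eta_t\|\nabla f(X_t)\|_{\rm tr}\le f(X_1)-f^\star+\frac{2Ld(1+\lambda R)^2}{1-\beta}\sum_{t=1}^T\eta_t^2 .$$

The proof is in Appendix B. For CWD it uses only that the mask has entries in $[0,1]$. One might expect the sign agreement built into CWD, or convexity of the loss, to allow a much larger radius. The next theorem rules this out.

### 3.2 A trap just outside the ball

**Theorem 2.** *Let $k\ge8$ be the order of a Hadamard matrix, let $k^2<d$, and let $\lambda>0$. There are a smooth, strongly convex, $C^\infty$ loss $f:\mathbb R^{m\times n}\to\mathbb R$ minimized at $0$, a nonempty open set $\mathcal U$, and $\eta_0>0$ with the following properties.*

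*(a) For every $\beta\in[0,1)$, all learning rates $0<\eta_t\le(1-\beta)\eta_0$ and every $X_1\in\mathcal U$, Muon with CWD satisfies*
$$\frac2k<\lambda\|X_t\|_{\rm op}<\frac2{k-2}\qquad\text{for all }t.$$

*(b) With ordinary decay or no decay, $X_t\to0$ from every initialization whenever $\eta_t\to0$ and $\sum_t\eta_t=\infty$.*

**Corollary 1.** *For $k$ and $d$ as in Theorem 2, the critical radius $\rho^\star$ of Muon with CWD satisfies*
$$\frac2{\sqrt d+1}\le\rho^\star\le\frac2{k-2}.$$
*In particular, $\rho^\star=(2+o(1))/\sqrt d$ as $d\to\infty$.*

*Proof.* The schedules in Definition 1 satisfy $\sum_{t\le T}\eta_t^2/\sum_{t\le T}\eta_t\to0$, so Theorem 1 gives the lower bound. In Theorem 2(a), strong convexity keeps the gradient away from zero, which gives the upper bound.

A Hadamard matrix of order $p+1$ exists for every prime $p\equiv3\pmod4$ [8]. By the prime number theorem for arithmetic progressions, we may take $k=(1-o(1))\sqrt d$. ∎

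For example, $0.0307<\rho^\star<0.0323$ when $d=4097$. The other two rows of Table 1 follow from Theorem 1 and Section 2.1.

**Idea of the construction.** Let $N=k^2$ and $v=\mathbf 1/\sqrt N$. Consider an $N\times N$ block $Y$ that is close to a multiple of a Hadamard matrix and has spectral norm $\rho/\lambda$. Suppose the gradient is dominated by $vv^\top$, so that the orthogonalized update lowers $a=v^\top Yv$ at rate $1$.

An orthogonal matrix can fix $v$ and still have almost all of its entries negative. With such an update, CWD shrinks essentially only the negative entries of $Y$. This raises $a$ at a rate close to $\rho k/2$, and the two effects cancel at $\rho\approx2/k$.

To sustain this balance, we make Muon cycle through finitely many updates whose average holds $Y$ in place. One extra entry of $X$ serves as a clock, driven by small oscillations of $a$. Since the matrix sign ignores the sizes of singular values, an arbitrarily small term in the loss suffices to select the update. This is what allows the loss to be strongly convex. Appendix C gives the proof.

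**Remark 1.** The proof of (a) uses only three facts: the steps are small, $\|O_t\|_{\rm op}\le1$, and $\langle\nabla f(X_t),O_t\rangle$ is within a fixed tolerance of $\|\nabla f(X_t)\|_{\rm tr}$. The trap therefore survives uniformly small gradient errors and sufficiently accurate approximate orthogonalization. The tolerance does not shrink with the learning rate. We do not claim that the usual five Newton–Schulz steps meet it.

### 3.3 Divergence on least squares

With ordinary decay and $\lambda\eta_t\le 1$, the iterates are always bounded. CWD loses this property too. Let $J_4$ be the $4\times4$ all-ones matrix, and set
$$A=(2J_4-I_4)\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad B=\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
For $X\in\mathbb R^{8\times8}$, let $p(X)$ be the sum of the 16 entries in the diagonal $2\times2$ blocks. Let $q(X)$ be the sum of the absolute values of the other 48 entries.

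**Theorem 3.** *Let $\lambda=1$, $y\in\mathbb R$, and*
$$f(X)=\tfrac12(\langle A,X\rangle+y)^2+\tfrac12\langle B,X\rangle^2 .$$
*Fix $\beta\in[0,1)$ and learning rates $0<\eta_t\le(1-\beta)/22$. For almost every $X_1$ with $q(X_1)<30$ and $p(X_1)+y>60$, Muon with CWD satisfies*
$$f(X_t)\ge8\Big(\sum_{s<t}\eta_s\Big)^2\qquad\text{for all }t.$$

For $y=100$, the set of initializations contains a neighborhood of the origin. For $y=0$, the origin minimizes the loss. Other values of $\lambda$ follow by rescaling.

The second measurement controls the mask on 48 entries and keeps them bounded. On the remaining 16 entries, the matrix sign disagrees with the gradient, so these entries move uphill forever. The proof is in Appendix D.

## 4 Related Work

**Weight decay and cautious masks.** The constrained interpretation of decoupled decay was developed in [7] for Lion and in [3] for Muon. Apte [6] removes the asymptotic bias by scaling the decay coefficient with the learning rate. Sign-agreement masks were applied to the update in [9] and to the decay in [4]. The momentum mask in Table 1 is the one in the differential equations of [4]. Our examples do not contradict that paper's Adam theorem or its results under the sign assumption.

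**Non-convergence of Muon and AdamW.** Existing counterexamples for Muon use nonsmooth losses [10], non-vanishing steps [11], asymmetric gradient noise [12], or shuffled components [13]. Wang and Ning [14] obtain persistent motion for continuous-time AdamW near a degenerate minimum, using state-dependent second moments. Our losses are smooth and deterministic, and the failures persist as the learning rate vanishes. We know of no earlier sharp convergence radius or divergence example for Muon with CWD.

**Techniques.** Theorem 1 follows the standard momentum-tracking argument for normalized methods [15, 16]. It is classical that entrywise sign changes can inflate the spectral norm by a factor $\sqrt d$, with Hadamard matrices as extremizers. Realizing an averaged velocity by rapid switching is a standard idea in discontinuous dynamics [17]. Cycles on strongly convex functions are known for the heavy-ball method at fixed step sizes [18, 19].

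## 5 Conclusion

In the worst case, CWD reduces the radius within which Muon is guaranteed to reach stationarity from $1/\lambda$ to $(2+o(1))/(\lambda\sqrt d)$. It can also make a least-squares loss diverge. Taking the mask from the momentum restores the guarantee for all bounded runs.

The loss in Theorem 2 is very ill-conditioned, and the set of initializations that we certify is thin. The results therefore limit what can be proved about CWD without disputing its empirical gains. We leave open how the critical radius depends on the condition number.

## A Notation and Definitions

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the spectral, Frobenius and nuclear norms. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\odot$ is the entrywise product. If $M=U\Sigma W^\top$ is a reduced singular value decomposition, then $\operatorname{msign}(M)=UW^\top$. This matrix attains
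$$\max_{\|O\|_{\rm op}\le1}\langle M,O\rangle=\|M\|_{\rm tr}.$$

A function is *$L$-smooth* if its gradient is $L$-Lipschitz in $\|\cdot\|_F$, and *smooth* if this holds for some $L$. A *Hadamard matrix* is a square $\pm1$ matrix with orthogonal rows.

The substitution $(X,\eta_t,f)\mapsto(\lambda X,\lambda\eta_t,f(\cdot/\lambda))$ reduces Algorithm 1 to the case $\lambda=1$. Appendices C and D use this normalization.

Let $G_t=\nabla f(X_t)$ and $\widehat M_t=\frac{1-\beta}{1-\beta^t}M_t$. Then $\widehat M_t$ is a convex combination of $G_1,\dots,G_t$, and $O_t=\operatorname{msign}(\widehat M_t)$.

**Lemma 1.** *For any seminorm, $\|\widehat M_t-G_t\|\le\sum_{s<t}\beta^{t-s}\|G_{s+1}-G_s\|$.*

*Proof.* We have $\widehat M_1=G_1$. For $t\ge2$,
$$\widehat M_t-G_t=\frac{\beta(1-\beta^{t-1})}{1-\beta^t}\,(\widehat M_{t-1}-G_t),$$
and the coefficient is at most $\beta$. The claim follows by the triangle inequality and induction. ∎

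## B Convergence Inside the Ball

*Proof of Theorem 1.* Let $U_t=O_t+\lambda S_t\odot X_t$, so that $\|U_t\|_F\le K:=\sqrt d\,(1+\lambda R)$. For any mask $S$ with entries in $[0,1]$,
$$\|S\odot X\|_{\rm op}\le\tfrac12\|X\|_{\rm op}+\tfrac12\|(2S-1)\odot X\|_F\le\tfrac{1+\sqrt d}2\|X\|_{\rm op}.$$
For ordinary decay, $S\odot X=X$. For the momentum mask, $\langle\widehat M_t,S_t\odot X_t\rangle\ge0$. In all three cases,
$$\langle\widehat M_t,U_t\rangle\ge(1-\gamma)\|\widehat M_t\|_{\rm tr}.$$

Let $e_t=\|\widehat M_t-G_t\|_F$. Since $\|\widehat M_t-G_t\|_{\rm tr}\le\sqrt d\,e_t\le Ke_t$, we get
$$\langle G_t,U_t\rangle\ge(1-\gamma)\|G_t\|_{\rm tr}-2Ke_t.$$
Smoothness then gives
$$f(X_{t+1})\le f(X_t)-(1-\gamma)\eta_t\|G_t\|_{\rm tr}+2K\eta_te_t+\tfrac12LK^2\eta_t^2. \tag{1}$$

By Lemma 1, $e_t\le LK\sum_{s<t}\beta^{t-s}\eta_s$. Using $2\eta_s\eta_t\le\eta_s^2+\eta_t^2$, we obtain
$$\sum_{t\le T}\eta_te_t\le\frac{LK\beta}{1-\beta}\sum_{t\le T}\eta_t^2.$$
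Sum (1) over $t\le T$ and use $\frac{2\beta}{1-\beta}+\frac12\le\frac2{1-\beta}$. ∎

## C Construction of the Trap

Let $\lambda=1$, $N=k^2$, $v=\mathbf 1/\sqrt N\in\mathbb R^N$, and $a(Y)=v^\top Yv$. The velocity produced at $X$ by an update $O$ is
$$V(O,X)=-O-\mathbb I(O\odot X\ge0)\odot X.$$

### C.1 Updates that hold a Hadamard matrix in place

Let $(h_{ij})$ be a Hadamard matrix of order $k$, and define
$$H_{(i,j),(i',j')}=h_{ij}\,h_{ij'}\,h_{i'j}\,h_{i'j'}.$$
Up to row signs, column signs and a column permutation, $H$ is $h\otimes h^\top$. It is therefore a Hadamard matrix of order $N$. Summing first over $j'$ shows that every row sum equals $k$. The existence of such regular Hadamard matrices is classical [20].

We also use two reflections:
$$P=I-2uu^\top\ \text{ with }\ u=\frac{(1,\dots,1,1-N)^\top}{\sqrt{N(N-1)}},\qquad P'=2vv^\top-I.$$
The positive entries of $P$ are the first $N-1$ diagonal entries and the off-diagonal entries of the last row and column. They form a fraction $3(N-1)/N^2<3/N$ of all entries. For $P'$, this fraction is $1-1/N$.

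A *mode* is either $H/k$ or a matrix obtained from $P$ or $P'$ by cyclically shifting rows and columns. There are finitely many modes. Each is orthogonal, fixes $v$, and has no zero entry.

**Lemma 2.** *There are distributions $\mu_c$ on the modes, affine in $c\in[-1,1]$, a compact box $\mathcal Q\subset\mathbb R^{N\times N}$, a mode $O^\uparrow$, and constants $\xi,\kappa\in(0,1)$ with the following properties. The box contains a point $Y^0$ with $a(Y^0)=0$. Let $D(Y)$ be the entrywise $\ell_\infty$ distance from $Y$ to $\mathcal Q$, and let $\bar V_c(Y)=\mathbb E_{O\sim\mu_c}V(O,Y)$. Whenever $D(Y)\le\xi$:*

1. *$-H_{ij}Y_{ij}\ge\kappa$ for all $i,j$, and $2/k<\|Y\|_{\rm op}<2/(k-2)-\xi$.*
2. *$\bar V_c(Y)=\Lambda^c\odot(Y^c-Y)$, where $Y^c\in\mathcal Q$ and the entries of $\Lambda^c$ lie in $[\kappa,1]$.*
3. *$a(V(O^\uparrow,Y))\ge\kappa$, and $a(V(O^\downarrow,Y))=-1$ for $O^\downarrow=H/k$.*
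4. *If also $|a(Y)|\le\xi$, then $a(\bar V_1(Y))\ge\kappa$ and $a(\bar V_{-1}(Y))\le-\kappa$.*

*Proof.* For $0<\nu<3/N^2$, set
$$\pi_c=\frac3N-\nu c,\qquad \rho=\frac2{k-1-2k\pi_0},\qquad \omega=1+\pi_0\rho(k+1),\qquad \theta=\frac\omega{k+\omega}.$$
Since $2k\pi_0=6/k<1$, we have $2/k<\rho<2/(k-2)$.

Define $\mu_c$ as follows. With probability $\theta$, take $H/k$. Otherwise choose $P$ or $P'$, with the probabilities that make the expected fraction of positive entries equal to $\pi_c$. Then apply independent uniform cyclic shifts to its rows and columns. In this second branch, each entry has mean $1/N$ and is positive with probability $\pi_c$.

Suppose that $Y$ has sign pattern $-H$. Then the mode $H/k$ decays no entry, so $a(V(H/k,Y))=-1$. Using $\theta/k=(1-\theta)\omega/N$, we find $\bar V_c(Y)=\Lambda^c\odot(Y^c-Y)$, where
$$(\Lambda^c_{ij},\,Y^c_{ij})=\begin{cases}\Big((1-\theta)(1-\pi_c),\ -\dfrac{\omega+1}{N(1-\pi_c)}\Big)&\text{if }H_{ij}=1,\\[2ex]\Big((1-\theta)\pi_c,\ \dfrac{\omega-1}{N\pi_c}\Big)&\text{if }H_{ij}=-1.\end{cases}$$
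Each $Y^c$ has sign pattern $-H$, and all of its entries increase strictly with $c$.

Our constants satisfy $\omega-1=\pi_0\rho(k+1)$ and $\omega+1=(1-\pi_0)\rho(k-1)$. Hence
$$Y^0=-\rho\,(H/k-vv^\top),\qquad \|Y^0\|_{\rm op}=\rho,\qquad a(Y^0)=0.$$

Let $\mathcal Q$ be the set of matrices lying entrywise between $Y^c|_{c=-1}$ and $Y^c|_{c=1}$. The functional $a$ has positive coefficients, so it is negative at the first corner and positive at the second. If $Y\in\mathcal Q$ and $a(Y)=0$, then $Y^1-Y$ is therefore entrywise nonnegative and nonzero. It follows that $a(\bar V_1(Y))>0$. In the same way, $a(\bar V_{-1}(Y))<0$.

Taking $Y=Y^0$ shows that some mode $O^\uparrow$ has $a(V(O^\uparrow,Y^0))>0$. Fix this mode and decrease $\nu$, so that $\mathcal Q$ shrinks toward $Y^0$. For small $\nu$, we have $a(V(O^\uparrow,Y))>0$ and $2/k<\|Y\|_{\rm op}<2/(k-2)$ throughout $\mathcal Q$. Continuity and compactness now provide $\xi$ and $\kappa$. ∎

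### C.2 The loss

We choose three small parameters in the order $\delta$, $\varepsilon$, $\zeta$, each sufficiently small given the preceding ones. Constants in $\mathcal O(\cdot)$ depend only on $m$, $n$ and the objects fixed in Lemma 2. In particular, they do not depend on $\delta$, $\varepsilon$ or $\zeta$.

Write
$$X=(Y\oplus w\oplus0)+Z.$$
Here $Y$ is the leading $N\times N$ block, $w=X_{N+1,N+1}$, and $Z$ holds all the other entries. Set $a=a(Y)$ and $b=a-\sqrt\delta\,w$.

Let $\phi$ be the odd, continuous, piecewise linear function with $\phi=1$ on $[1,3]$ and $\phi=-1$ on $[4,\infty)$, linear on $[0,1]$ and on $[3,4]$. Fix an ordering of the modes. For each $c$, split $[0,1)$ into consecutive intervals whose lengths are the $\mu_c$-probabilities of the modes. Let $\Omega(x,c)$ be the mode whose interval contains the fractional part of $x$. Define
$$\Gamma(w,b)=\begin{cases}0&w<\delta/2,\\ O^\uparrow&\delta/2\le w<\delta,\\ \Omega\big(w/\delta^3,\ \phi(b/\delta^2)\big)&\delta\le w\le2\delta,\\ O^\downarrow&w>2\delta.\end{cases}$$

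Let $\widetilde\Gamma$ be the convolution of $\Gamma$ with a $C^\infty$ probability density supported in the disc of radius $\delta^4$. Its entries lie in $[-1,1]$, and each of its derivatives is bounded. Call $X$ *clean* if $\Gamma$ is constant on the disc of radius $2\delta^4$ around $(w,b)$. Near a clean point, $\widetilde\Gamma$ is constant and equal to $\Gamma(w,b)$.

Choose a compactly supported $C^\infty$ function $g$ with $g(x)=x$ on $[-1,1]$ and $|g''|\le\delta^2/2$. Such a function is obtained by dilating a fixed cutoff of the identity. Applying $g$ entrywise, set
$$\psi(X)=\langle\widetilde\Gamma(w,b),g(Y)\rangle,\qquad f(X)=\frac{a^2+b^2}2+\varepsilon\psi(X)+\frac{\varepsilon\delta^2}2\|X\|_F^2. \tag{2}$$
We require $\varepsilon\le\delta^3$ and $\varepsilon\sup|\partial_w\psi|\le\delta^4$, where the derivative is taken at fixed $Y$.

**Lemma 3.** *For small $\varepsilon$, the loss (2) is $C^\infty$, smooth, strongly convex, and minimized at $0$.*

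*Proof.* The loss is $C^\infty$, and its Hessian is bounded. For a direction $E$, let $\ell=(a(E)^2+b(E)^2)^{1/2}$. Since $w=(a-b)/\sqrt\delta$, the quantity $\ell$ controls the change in both arguments of $\widetilde\Gamma$.

In the second derivative of $\psi$, the term in which both derivatives fall on $g$ is at least $-\frac{\delta^2}2\|E\|_F^2$. Every other term contains a factor $\ell$. So, for constants $C_\delta$ and $C_\delta'$ independent of $\varepsilon$,
$$\nabla^2\psi[E,E]\ge-\tfrac{\delta^2}2\|E\|_F^2-C_\delta\big(\ell\|E\|_F+\ell^2\big)\ge-\tfrac{3\delta^2}4\|E\|_F^2-C'_\delta\ell^2.$$
If $\varepsilon C'_\delta\le1$, then $\nabla^2f[E,E]\ge\frac{\varepsilon\delta^2}4\|E\|_F^2$. Finally, $\psi$ vanishes near the origin, so $\nabla f(0)=0$. ∎

### C.3 The updates selected by the loss

Consider the compact region
$$\mathcal R=\big\{X:\ D(Y)\le\xi,\ \ \tfrac34\delta\le w\le3\delta,\ \ |b|\le6\delta^2,\ \ \|Z\|_F\le\xi\big\}.$$
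For small $\delta$, every point of $\mathcal R$ has $|a|\le\xi$ and $a+b=\sqrt\delta\,w+2b>0$. Lemma 2(1) also gives
$$2/k<\|X\|_{\rm op}<2/(k-2)\qquad\text{on }\mathcal R. \tag{3}$$
For an $m\times n$ matrix $O$, let $O_Y$ and $O_w$ denote its parts in the positions of $Y$ and $w$.

**Lemma 4.** *Suppose that $X\in\mathcal R$, $\|O\|_{\rm op}\le1$ and $\langle\nabla f(X),O\rangle\ge\|\nabla f(X)\|_{\rm tr}-\varepsilon\delta^2$.*

1. *If $|b|\ge\delta^3$, then $O_w=-\operatorname{sgn}(b)+\mathcal O(\delta)$.*
2. *If $X$ is clean, then $O_Y=\Gamma(w,b)+\mathcal O(\delta)$.*

*Proof.* The matrix $\nabla f(X)-\varepsilon\delta^2X$ has the form $G_Y\oplus G_w\oplus0$. The hypothesis gives
$$\big(\|G_Y\|_{\rm tr}-\langle G_Y,O_Y\rangle\big)+\big(|G_w|-G_wO_w\big)\le\varepsilon\delta^2\,(1+2\|X\|_{\rm tr}).$$
Both brackets are nonnegative, so each is $\mathcal O(\varepsilon\delta^2)$.

For the first claim, $G_w=-\sqrt\delta\,b+\varepsilon\partial_w\psi$ has sign $-\operatorname{sgn}(b)$ and magnitude at least $\delta^{7/2}/2$. Hence $|O_w+\operatorname{sgn}(b)|=\mathcal O(\varepsilon\delta^{-3/2})=\mathcal O(\delta)$.

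For the second claim, $\Gamma=\Gamma(w,b)$ is a mode. Since $\Gamma v=v$,
$$G_Y=(a+b)vv^\top+\varepsilon\Gamma=\Gamma\Sigma,\qquad \Sigma=(a+b)vv^\top+\varepsilon I\succeq\varepsilon I.$$
Let $W=\Gamma^\top O_Y$. As $\|W\|_{\rm op}\le1$, the symmetric part of $I-W$ is positive semidefinite, and $\|W\|_F^2\le N$. Therefore
$$\|G_Y\|_{\rm tr}-\langle G_Y,O_Y\rangle=\langle\Sigma,I-W\rangle\ge\varepsilon\operatorname{tr}(I-W)\ge\tfrac\varepsilon2\|I-W\|_F^2.$$
It follows that $\|O_Y-\Gamma\|_F=\|I-W\|_F=\mathcal O(\delta)$. ∎

### C.4 The iterates never leave

A *$\zeta$-run* is a finite or infinite sequence $X_{t+1}=X_t+\eta_tV(O_t,X_t)$ in which
$$0<\eta_t\le\zeta,\qquad\|O_t\|_{\rm op}\le1,\qquad\langle\nabla f(X_t),O_t\rangle\ge\|\nabla f(X_t)\|_{\rm tr}-\zeta.$$
Define the open set
$$\mathcal U=\big\{X:\ D(Y)<\xi/2,\ \ \delta<w<\delta+\delta^3,\ \ 2\delta^2<b<5\delta^2,\ \ \|Z\|_F<\xi/2\big\}.$$
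It is nonempty: choose admissible $w$ and $b$, and take $Y=Y^0+(b+\sqrt\delta\,w)vv^\top$ and $Z=0$. Let $\mathcal U'$ be the set defined by the corresponding non-strict inequalities.

**Lemma 5.** *For small $\zeta$, every $\zeta$-run that starts in $\mathcal U'$ stays in $\mathcal R$.*

*Proof.* Any finite prefix of a run can be continued with exact matrix signs and steps of size $\zeta$. We may therefore assume that $\sum_t\eta_t=\infty$.

Interpolate the iterates linearly, giving step $t$ the duration $\eta_t$. We show that a path starting in $\mathcal U'$ returns to $\mathcal U'$ after time $2\delta+\mathcal O(\delta^2)$ without reaching the boundary of $\mathcal R$. The starting time need not be a grid time, so this cycle can be repeated indefinitely. All estimates below are made up to the first time the boundary is reached, and they show that this does not happen during the cycle.

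In $\mathcal R$ the speed is $\mathcal O(1)$, so the current point $X$ is within $\mathcal O(\zeta)$ of the last iterate. The current update $O$ therefore satisfies
$$\langle\nabla f(X),O\rangle\ge\|\nabla f(X)\|_{\rm tr}-C_f\zeta, \tag{4}$$
where $C_f$ denotes a constant independent of $\zeta$. Thus Lemma 4 applies when $\zeta$ is small.

The entries of $Y$ and of all modes are bounded away from zero. Errors of size $\mathcal O(\delta)$ therefore do not change the mask on $Y$. Since also $w=\mathcal O(\delta)$, we obtain
$$\dot w=\operatorname{sgn}(b)+\mathcal O(\delta)\quad\text{if }|b|\ge\delta^3, \tag{5}$$
$$\dot Y=V(\Gamma(w,b),Y)+\mathcal O(\delta)\quad\text{if }X\text{ is clean}. \tag{6}$$
Over a time $\mathcal O(\delta)$, the quantities $D(Y)$ and $\|Z\|_F$ change by $\mathcal O(\delta)$, so both stay below $\xi$.

**Step 1: a sweep.** As long as $b\ge\delta^2$, equation (5) moves $w$ to the right at speed $1+\mathcal O(\delta)$. The sweep ends when $w=2\delta$, which takes time $\delta+\mathcal O(\delta^2)$.

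Cut the sweep into windows of duration $\delta^3$. Call a window *interior* if it is complete and $w$ stays more than $2\delta^4$ away from $\delta$ and $2\delta$. All but $\mathcal O(1)$ windows are interior.

Consider an interior window that starts at $Y$, with $c=\phi(b/\delta^2)$. During this window, $\phi(b/\delta^2)$ changes by $\mathcal O(\delta)$, and so do the endpoints of the intervals defining $\Omega$. The phase $w/\delta^3$ advances by $1+\mathcal O(\delta)$, at a speed that is constant up to a factor $1+\mathcal O(\delta)$. The point is clean unless its phase is within $\mathcal O(\delta)$ of an endpoint.

Consequently, for each mode $O'$, the path spends a fraction $\mu_c(O')+\mathcal O(\delta)$ of the window at clean points with $\Gamma=O'$. The remaining fraction is $\mathcal O(\delta)$. By (6), the increments over the window are
$$\Delta Y=\delta^3\bar V_c(Y)+\mathcal O(\delta^4),\qquad \Delta b=\delta^3a(\bar V_c(Y))+\mathcal O(\delta^{7/2}). \tag{7}$$

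By Lemma 2(4), an interior window raises $b$ by at least $\kappa\delta^3/2$ if it starts with $b/\delta^2\in[1,3]$. It lowers $b$ by at least that amount if it starts with $b/\delta^2\ge4$. Within any window, $b$ changes by $\mathcal O(\delta^3)$.

Thus $b/\delta^2$ stays within $\mathcal O(\delta)$ of $[2,5]$, which justifies the assumption $b\ge\delta^2$. After $\mathcal O(1/\delta)$ windows, it is within $\mathcal O(\delta)$ of $[3,4]$, and it remains so. The sweep contains $(1+\mathcal O(\delta))\delta^{-2}$ windows, so this holds at its end.

By (7) and Lemma 2(2), an interior window moves each entry of $Y$ at least a fraction $\kappa\delta^3$ of the way to the corresponding entry of $Y^c\in\mathcal Q$, up to an error $\mathcal O(\delta^4)$. It therefore replaces $D$ by at most $(1-\kappa\delta^3)D+\mathcal O(\delta^4)$. Over the whole sweep,
$$D_{\rm end}\le(1-\kappa\delta/2)\,D_{\rm start}+\mathcal O(\delta^2). \tag{8}$$

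Since $\phi$ is odd, the same argument applies to a backward sweep that starts at $w=2\delta$ with $b/\delta^2\in[-5,-2]$. That sweep satisfies (8) and ends at $w=\delta$, with $b/\delta^2$ within $\mathcal O(\delta)$ of $[-4,-3]$.

**Step 2: a turn.** Suppose a sweep has just ended with $b=b_0$. Let $O'$ be $O^\downarrow$ if $w=2\delta$, and $O^\uparrow$ if $w=\delta$. By Lemma 2(3), the current value of $a(V(O',Y))$ has sign opposite to $b_0$, and its magnitude is between $\kappa$ and $\mathcal O(1)$. Put
$$T=\frac{|b_0|}{|a(V(O',Y))|}=\Theta(\delta^2).$$
Let $\tau$ be the time since the sweep ended, and let $x$ be the distance from $w$ to $[\delta,2\delta]$.

By (5), $x$ exceeds $2\delta^4$ within time $\mathcal O(\delta^4)$. While $x>2\delta^4$ and $\tau\le3T$, the point is clean with $\Gamma=O'$, and $Y$ has moved by $\mathcal O(\delta^2)$. Equation (6) then gives
$$b=b_0(1-\tau/T)+\mathcal O(\delta^{5/2}).$$
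So (5) applies except on an interval of length $\mathcal O(\delta^{5/2})$ around $\tau=T$. The distance $x$ increases before this interval and decreases after it, with
$$x=T-|\tau-T|+\mathcal O(\delta^{5/2}).$$
Hence $x$ returns to $2\delta^4$ at time $2T+\mathcal O(\delta^{5/2})$, and it reaches $0$ after a further time $\mathcal O(\delta^4)$. At that moment $b=-b_0+\mathcal O(\delta^{5/2})$, so the opposite sweep can begin. During the turn, $D$ changes by $\mathcal O(\delta^2)$.

A cycle consists of a forward sweep, a turn, a backward sweep and another turn. Throughout it, $w$ and $b$ stay strictly inside their ranges in $\mathcal R$. It ends with $w=\delta$ and $b/\delta^2\in[2,5]$. By (8), its final value of $D$ is at most
$$(1-\kappa\delta/2)\,\xi/2+\mathcal O(\delta^2)\le\xi/2.$$

**Step 3: the remaining entries.** It remains to show that $\|Z\|_F\le\xi/2$ at the end of the cycle. This is immediate if $\|Z\|_F\le\xi/4$ at some time during the cycle. Assume otherwise.

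Write $\nabla f(X)=G^\circ+\varepsilon\delta^2Z$, where $G^\circ$ is supported on the positions of $Y$ and $w$. Define the continuous function
$$\Phi(X)=\|\nabla f(X)\|_{\rm tr}-\|G^\circ\|_{\rm tr}.$$
The matrix $U=\operatorname{msign}(G^\circ)$ is supported on the same two blocks. Hence $\langle\nabla f(X),U\rangle=\|G^\circ\|_{\rm tr}$, which shows that $\Phi\ge0$.

By (4) and $\langle G^\circ,O\rangle\le\|G^\circ\|_{\rm tr}$, we have $\varepsilon\delta^2\langle Z,O\rangle\ge\Phi(X)-C_f\zeta$. The decay term contributes at most $\mathcal O(\zeta)$ to $\langle Z,\dot Z\rangle$. After enlarging $C_f$,
$$\frac{\varepsilon\delta^2}2\,\frac{\mathrm d}{\mathrm d\tau}\|Z\|_F^2\le-\Phi(X)+C_f\zeta. \tag{9}$$

Let $\mathcal P$ be the compact set of pairs $(X,X')\in\mathcal R^2$ with
$$w,w'\ge2\delta+\delta^3,\quad b\ge\delta^3,\quad b'\le-\delta^3,\quad\|Z-Z'\|_F\le\delta,\quad\|Z\|_F\ge\xi/4.$$
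We claim that $\Phi(X)+\Phi(X')>0$ on $\mathcal P$.

We use the following fact. If $\|U\|_{\rm op}\le1$ and $\langle M,U\rangle=\|M\|_{\rm tr}$, then $M=UM^\top U$. Indeed, for each nonzero singular value of $M$, the matrix $U$ maps the right singular vector to the left one, and $U^\top$ maps it back.

Suppose that $\Phi(X)=\Phi(X')=0$. The fact then applies, with $U=\operatorname{msign}(G^\circ)$, to both $\nabla f(X)$ and $G^\circ$. Subtracting gives $Z=UZ^\top U$. In the same way, $Z'=U'Z'^\top U'$.

Both points are clean, and Lemma 4 applies to $U$ and $U'$. With $E_1=O^\downarrow\oplus0\oplus0$ and $E_2=0\oplus1\oplus0$, it gives
$$U=E_1-E_2+\mathcal O(\delta),\qquad U'=E_1+E_2+\mathcal O(\delta).$$
Add the identities for $Z$ and $Z'$ and use $Z'=Z+\mathcal O(\delta)$. The cross terms cancel, leaving
$$Z=E_1Z^\top E_1+E_2Z^\top E_2+\mathcal O(\delta).$$
Both products vanish, because $Z$ is zero in the positions of $Y$ and $w$. So $Z=\mathcal O(\delta)$, which contradicts $\|Z\|_F\ge\xi/4$ for small $\delta$. This proves the claim. By compactness, $\Phi(X)+\Phi(X')\ge\Phi_0>0$ on $\mathcal P$, with $\Phi_0$ independent of $\zeta$.

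In the turn at $w=2\delta$, we have $T=b_0\ge2\delta^2$. By Step 2, the points at times $\tau$ and $2T-\tau$ form a pair in $\mathcal P$ for every $\tau\in[T/4,T/2]$. The integral of $\Phi$ over the cycle is therefore at least $\delta^2\Phi_0/2$. For small $\zeta$, integrating (9) shows that $\|Z\|_F$ decreases over the cycle. The path thus returns to $\mathcal U'$. ∎

*Proof of Theorem 2.* Take $f$ from (2), with smoothness constant $L$. Take $\mathcal U$ as above, and set $\eta_0=\zeta/(1+4Ld)$.

(a) Suppose that $X_1,\dots,X_t\in\mathcal R$. By (3), each step from one of these points has Frobenius length at most $2\sqrt d\,(1-\beta)\eta_0$. Lemma 1 gives $\|\widehat M_s-G_s\|_{\rm tr}\le2Ld\eta_0$ for $s\le t$. Hence
$$\langle G_s,O_s\rangle\ge\|G_s\|_{\rm tr}-4Ld\eta_0\ge\|G_s\|_{\rm tr}-\zeta.$$
Thus $X_1,\dots,X_{t+1}$ is a $\zeta$-run, and $X_{t+1}\in\mathcal R$ by Lemma 5. Induction and (3) prove (a).

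(b) With ordinary decay, the iterates are bounded, because eventually $\eta_t\le1$. With either ordinary decay or no decay, the step lengths are therefore at most a constant times $\eta_t$. Lemma 1 gives $\widehat M_t-G_t\to0$.

Convexity and $\nabla f(0)=0$ imply $\langle G_t,X_t\rangle\ge0$. By smoothness,
$$f(X_{t+1})\le f(X_t)-\eta_t\big(\|G_t\|_{\rm tr}-o(1)\big).$$
Fix $\alpha>0$. By strong convexity, for large $t$ the loss falls by a fixed multiple of $\eta_t$ whenever $f(X_t)\ge f(0)+\alpha$. It never rises by more than $o(1)$ in one step. Since $\sum_t\eta_t=\infty$, we get $\limsup_tf(X_t)\le f(0)+\alpha$. As $\alpha$ is arbitrary, $X_t\to0$. ∎

## D Divergence on Least Squares

*Proof of Theorem 3.* Call the 16 entries in the diagonal blocks *inner* and the other 48 *outer*.

We have $A^\top B=AB^\top=0$. The matrix $2J_4-I_4$ has eigenvalues $7,-1,-1,-1$, so its matrix sign is $J_4/2-I_4$. The $4\times4$ factor of $B$ is $\sqrt3$ times an orthogonal matrix. This gives the following entries.

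| | $A$ | $\operatorname{msign}(A)$ | $B$ | $\operatorname{msign}(B)$ |
|---|---|---|---|---|
| inner | $1$ | $-1/4$ | $0$ | $0$ |
| outer | $2$ | $1/4$ | $\pm1$ | $B_{ij}/(2\sqrt3)$ |

Let $r_t=\langle A,X_t\rangle+y$ and $z_t=\langle B,X_t\rangle$. Then $\widehat M_t=\hat r_tA+\hat z_tB$, where $\hat r_t$ and $\hat z_t$ are convex combinations of the residuals up to time $t$. Consequently,
$$O_t=\operatorname{sgn}(\hat r_t)\operatorname{msign}(A)+\sigma_t\operatorname{msign}(B),\qquad\sigma_t=\operatorname{sgn}(\hat z_t).$$

**Excluding ties.** Before time $t$, there are only finitely many possible sequences of updates and masks. For each such sequence, $X_s$ equals a constant plus the entrywise product of $X_1$ with a matrix of positive entries, because $\eta_s<1$. So $\hat z_t$ is a nonconstant affine function of $X_1$. Outside a countable union of hyperplanes, we therefore have $\sigma_t\in\{-1,1\}$ for all $t$. Fix such an $X_1$.

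**Induction.** Let $\tau_t=\sum_{s<t}\eta_s$. We prove that
$$q(X_t)\le30,\qquad p(X_t)\ge p(X_1)+4\tau_t. \tag{10}$$
These inequalities imply
$$r_t\ge p(X_t)-2q(X_t)+y>4\tau_t,$$
and hence $f(X_t)\ge8\tau_t^2$, as required.

The inequalities hold at $t=1$. Suppose that they hold up to time $t$. Then $\hat r_s>0$ for all $s\le t$.

On an inner entry, $O_t$ equals $-1/4$. Decay acts only when the entry is nonpositive, and then it cannot lower the entry. Each inner entry therefore rises by at least $\eta_t/4$. This proves the second inequality in (10) at time $t+1$.

On an outer entry, $O_s$ has sign $\sigma_sB_{ij}$, because $1/(2\sqrt3)>1/4$. The entries of $B$ sum to zero, so the absolute values of the outer entries of $O_s$ sum to $8\sqrt3<14$. Thus, for $s<t$,
$$|z_{s+1}-z_s|\le(14+30)\,\eta_s\le2(1-\beta).$$
Lemma 1, applied to the coefficient of $B$, gives $|\hat z_t-z_t|\le2$. In particular, $\sigma_tz_t\ge-2$.

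The outer entries that are decayed at time $t$ have total absolute value
$$\sum_{\text{outer}}\max\big(0,\ \sigma_tB_{ij}(X_t)_{ij}\big)=\frac{q(X_t)+\sigma_tz_t}2\ge\frac{q(X_t)}2-1.$$
It follows that
$$q(X_{t+1})\le(1-\eta_t/2)\,q(X_t)+15\eta_t\le30,$$
which completes the induction. ∎
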